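# Best Arm Identification with Quantum Oracles: A Short Proof via One Quantum Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Best arm identification (BAI) asks for the arm with the largest mean reward among $K$ arms, with error probability at most $\delta$. Wang et al. (2025) study a quantum oracle that probes $m$ arms coherently. Their main theorem bounds the query complexity by $\Gamma\,\mathrm{polylog}(K/(\delta\Delta))$, where $\Gamma=\sum_{S\in\mathfrak B}(\sum_{k\in S}\Delta_k^{-2})^{1/2}$. Here $\mathfrak B$ partitions the arms into subsets of size $m$, the $\Delta_k$ are the reward gaps, and $\Delta$ is the smallest gap. Their proof rests on variable-time amplitude amplification and estimation. We give a short proof that needs neither. It uses one product of two reflections, two explicit vectors, and a classical halving rule. Apart from linear algebra, it quotes only Hoeffding's inequality. The proof covers every $m$ and every partition, assumes no knowledge of the gaps, and gives the explicit bound $O(\Gamma\log^{3/2}(K/\Delta)\log(K/(\delta\Delta)))$.

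## 1 Introduction

In best arm identification (BAI), a learner faces $K$ reward distributions and must name the one with the largest mean, using as few queries as it can. With classical samples, the cost is governed by $\sum_k\Delta_k^{-2}$, where $\Delta_k$ is the reward gap of arm $k$ (Mannor and Tsitsiklis 2004). If all arms can be queried in superposition, the cost drops to the square root of this sum, up to logarithmic factors (Wang et al. 2021).

Wang et al. (2025) introduced an intermediate model in which a query reaches only $m$ arms. Their main result (Theorem 3 there) is that, for a partition $\mathfrak B$ of the arms into subsets of size $m$, the best arm can be identified with

$$
O\Big(\Gamma\,\mathrm{polylog}\frac{K}{\delta\Delta}\Big)\ \text{ queries},\qquad \Gamma:=\sum_{S\in\mathfrak B}\sqrt{\sum_{k\in S}\frac1{\Delta_k^2}}. \tag{1}
$$

The difficulty is to charge each arm according to its own unknown gap while the arms are in superposition. The existing proof runs gapped amplitude estimation at every scale and feeds it to variable-time amplitude estimation. It then counts arms to locate the two largest means, and extracts the winner by variable-time amplitude amplification.

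This paper proves (1) with a different algorithm, whose analysis can be given in full. The contributions are as follows.

- We test whether all arms of a subset lie below a threshold by a quantum walk that uses the oracle directly. The sum of inverse squared gaps comes from the series $\sum_{j\ge1}jz^{j-1}=(1-z)^{-2}$. The test needs no promise that the means avoid the threshold (Section 3.1).
- We show that this test alone finds the best arm. Each step halves either the candidate set or an interval of thresholds, so no counting or amplification is needed (Sections 3.2 and 3.3).

For completeness, Section 3.4 derives the matching lower bound from the standard hybrid argument. The sharper logarithmic factors that Wang et al. (2025) state for $m=1$ are separate results and are not treated here.

**Related Works.** The earlier proofs of (1) and of its case $m=K$ use the variable-time algorithms of Ambainis (2010) and Chakraborty, Gilyén, and Jeffery (2019); see Table 1. The recent extension by Heidari et al. (2027) follows the same design. Simpler algorithms for variable-time search are known (Ambainis, Kokainis, and Vihrovs 2023; Vihrovs 2025), but they are formulated for exact checking procedures. Substituting them would still leave the estimation at every scale, the error reduction in superposition, and the arms near the threshold to be handled.

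Our walk combines two known constructions. Belovs and Jeffery (2025) represent one biased coin by a weighted walk on a line, which they call a purifier. Jeffery (2022) and Vihrovs (2025) perform variable-time search on a star of paths whose weights grow away from the center. We use the former as the paths of the latter. The analysis by two vectors is that of electric-network walks (Belovs 2013), with the telescoping sum from the mean ergodic theorem in place of a spectral gap lemma. Jeffery and Witteveen (2026) treat a related threshold problem for eigenphases using transducers.

Binary search over thresholds appears in Lin and Tong (2020) and Wang et al. (2021). Halving a set and doubling a budget are standard. To our knowledge, the new parts are the combined walk and the rule that interleaves the two halvings.

| Proof | Oracle | Quantum results quoted | Logarithmic overhead |
|---|---|---|---|
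| Wang et al. (2021) | $m=K$ | gapped estimation, variable-time amplification, variable-time estimation | degree about 6 |
| Wang et al. (2025) | any $m$ | the same three | polylog (degree 3 stated for $m=1$) |
| This paper | any $m$ | none | degree $5/2$ |

Table 1: Comparison of proofs of the upper bound (1).

## 2 Model

### 2.1 Preliminaries

**Best arm identification.** The arm set is $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and arm $k$ has an unknown mean $\mu_k\in(0,1)$. For the analysis only, the arms are labeled so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ for $k\ge2$, and $\Delta_1=\Delta=\Delta_2$. Given $\delta\in(0,1)$, the learner must output arm 1 with probability at least $1-\delta$.

**Quantum query model.** Each use of an oracle or its inverse is one query, and all other operations are free. The earlier proofs also use the inverse (Wang et al. 2025, Lemma 4).

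**Hoeffding's inequality.** The average of $N$ independent $\{0,1\}$-valued variables exceeds its mean by $\epsilon$ or more with probability at most $e^{-2N\epsilon^2}$. The same bound holds for the lower tail (Hoeffding 1963). Throughout, $\log$ is the natural logarithm.

### 2.2 Quantum Oracles

For a set $S$ of $m$ arms, the *$m$-constrained oracle* is a unitary on an index register and a reward qubit that satisfies

$$
\mathcal O_S|k\rangle|0\rangle=|k\rangle\big(\sqrt{1-\mu_k}\,|0\rangle+\sqrt{\mu_k}\,|1\rangle\big),\qquad k\in S. \tag{2}
$$

The cases $m=1$ and $m=K$ are the *weak* and *strong* oracles.

Fix any partition $\mathfrak B$ of $\mathcal K$ into subsets of size at most $m$. A smaller subset is padded with dummy arms, which we never use. A *partition algorithm* queries only the oracles $\mathcal O_S$ with $S\in\mathfrak B$. Since $(\sum_k\Delta_k^{-2})^{1/2}\le\Gamma\le\sum_k\Delta_k^{-1}$, we have

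$$
\max\{\sqrt K,\,1/\Delta\}\le\Gamma\le K/\Delta. \tag{3}
$$

## 3 BAI with $m$-Constrained Quantum Oracle

We describe the subroutines, then the algorithm, then the bounds. All proofs are in the Appendix.

### 3.1 Key Quantum Subroutines

A set $A$ of arms *lies below* $\tau$ if $\mu_k<\tau$ for all $k\in A$. In that case put

$$
H(A,\tau)=\sum_{k\in A}(\tau-\mu_k)^{-2}.
$$

**Walk (`Walk`) Subroutine.** The inputs are a nonempty set $A\subseteq S\in\mathfrak B$, a threshold $\tau\in(0,1)$, and an integer $T\ge1$. Let $h=1+\log T$.

Add a counter $j\in\{0,1,2,\dots\}$, called the *level*, and write $|k,j,r\rangle$ for index, level and reward. Let $|\star\rangle$ be a fixed basis state of level 0. For $k\in A$ and $j\ge1$, define

$$
\begin{aligned}
|x_{k,j}\rangle&=\sqrt{1-\mu_k}\,|k,j,0\rangle+\sqrt{\mu_k}\,|k,j,1\rangle,\\
|y_{k,j}\rangle&=\sqrt{j\tau}\,|k,j,1\rangle+\sqrt{(j+1)(1-\tau)}\,|k,j+1,0\rangle,\\
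|y_0\rangle&=|\star\rangle+\sqrt{h/\tau}\,\sum_{k\in A}|k,1,0\rangle .
\end{aligned}
$$

These vectors link the basis states into a star with one half-line per arm. The $x$-vectors have pairwise disjoint supports, and so do the $y$-vectors. Let $X$ and $Y$ be the closed spans of the two families, with projectors $\Pi_X$ and $\Pi_Y$, and set

$$
R_X=I-2\Pi_X,\qquad R_Y=I-2\Pi_Y,\qquad U=R_XR_Y .
$$

The reflection $R_Y$ does not depend on the means, so it is free. By (2), $R_X=\mathcal O_S(I-2P)\mathcal O_S^\dagger$, where $P$ projects onto the states $|k,j,0\rangle$ with $k\in A$ and $j\ge1$. Thus $U$ costs two queries. So does controlled $U$, because only $I-2P$ and $R_Y$ need the control.

`Walk`$(A,\tau,T)$ prepares $T^{-1/2}\sum_{t=0}^{T-1}|t\rangle\,U^t|\star\rangle$. It measures whether the first register is in the uniform superposition, and *accepts* if so. This takes at most $2T$ queries, and the acceptance probability is

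$$
p=\big\|M|\star\rangle\big\|^2,\qquad M=\frac1T\sum_{t=0}^{T-1}U^t .
$$

Since $R_X$ preserves the level and $R_Y$ changes it by at most one,

$$
U^t|\star\rangle\ \text{ is supported on levels at most } t. \tag{4}
$$

In particular, the circuit can cut the counter off at level $T$. The infinite half-lines serve only the analysis.

**Lemma 1** (Performance of `Walk`)**.**

*(a) If $A$ does not lie below $\tau$, then $p\ge1/2$.*

*(b) If $A$ lies below $\tau$, then $p\le 2hH(A,\tau)/T^2$.*

**Threshold (`Below`, `Above`) Subroutines.** `Below`$_n(A,\tau)$ takes any nonempty $A\subseteq\mathcal K$ and has a budget of $2^n$. Put $N_n=\lceil32\log(16^n/\delta)\rceil$. A *trial of length $T$* on $S\in\mathfrak B$ runs `Walk`$(A\cap S,\tau,T)$ independently $N_n$ times. The trial *passes* if fewer than $3N_n/8$ runs accept.

`Below`$_n$ goes through the subsets $S$ that meet $A$. On each, it makes trials of lengths $1,2,4,\dots$ until one passes. It returns **true** when all these subsets have passed. It stops and returns **false** if the next trial would take the total length of the trials in this call above $2^n$.

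**Lemma 2** (Performance of `Below`)**.** *A call to `Below`$_n(A,\tau)$ uses at most $2^{n+1}N_n$ queries. With probability at least $1-\delta8^{-n}$, both of the following hold.*

*(a) If it returns true, then $A$ lies below $\tau$.*

*(b) If $A$ lies below $\tau$ and $2^n\ge12\sqrt{n+1}\,\sum_{S\in\mathfrak B}\sqrt{H(A\cap S,\tau)}$, then it returns true.*

Following the oracle by a NOT on the reward qubit replaces each $\mu_k$ by $1-\mu_k$. Define `Above`$_n(c,\tau)$ as `Below`$_n(\{c\},1-\tau)$ run with this flipped oracle. Lemma 2 applies to it, and true now certifies $\mu_c>\tau$.

### 3.2 Algorithm Design

Algorithm 1 keeps a candidate set $C$ and an interval $[a,b]$. It tests both halves of $C$ at the midpoint of the interval. Equal answers halve the interval, and different answers halve $C$. When one candidate remains, the algorithm looks for a threshold that separates it from all other arms. If it finds none in time, it restarts with twice the budget.

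**Algorithm 1** `Q-Halve`: Halving algorithm for BAI with the $m$-constrained oracle

```
Input: arm set 𝒦, partition 𝔅, confidence parameter δ
 1: for round n = 1, 2, ... do
 2:     C ← 𝒦,  [a, b] ← [0, 1]
 3:     repeat 3n times
 4:         τ ← (a + b)/2
 5:         if |C| > 1 then
 6:             split C into C0, C1 with sizes differing by at most 1
 7:             call Below_n(C0, τ) and Below_n(C1, τ)
 8:             if both are true then b ← τ
 9:             else if both are false then a ← τ
10:             else remove from C the half that returned true
11:         else, with C = {c},
12:             if Below_n(𝒦 \ {c}, τ) is false then a ← τ
13:             else if Above_n(c, τ) is false then b ← τ
14:             else output c and stop
```

### 3.3 Query Complexity Upper Bound for Halving Algorithm

**Theorem 1** (Query complexity upper bound)**.** *For every instance, every partition $\mathfrak B$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the partition algorithm `Q-Halve` outputs the best arm after*

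$$
O\Bigg(\sum_{S\in\mathfrak B}\sqrt{\sum_{k\in S}\frac1{\Delta_k^2}}\;\log^{3/2}\Big(\frac K\Delta\Big)\log\Big(\frac K{\delta\Delta}\Big)\Bigg)
$$

*queries. The implied constant is absolute, and the same bound holds for the expected number of queries.*

This proves (1). With $\lceil K/m\rceil$ subsets, $\Gamma\le2K/(\sqrt m\,\Delta)$, which gives the form $\tilde O((K/\sqrt m)\Delta^{-1}\log(1/\delta))$. For the weak oracle $\Gamma=\sum_k\Delta_k^{-1}$, and for the strong oracle $\Gamma=(\sum_k\Delta_k^{-2})^{1/2}$.

### 3.4 Query Complexity Lower Bound

Theorem 1 is optimal among partition algorithms up to logarithmic factors. The following is Theorem 4 of Wang et al. (2025), with the restriction on the means that their proof uses.

**Theorem 2** (Query complexity lower bound)**.** *Fix $\delta,q\in(0,1/2)$, and let the oracles rotate the reward qubit of arm $k$ by the angle $\arcsin\sqrt{\mu_k}$. Suppose a partition algorithm outputs the best arm with probability at least $1-\delta$ on every instance. Then on every instance with means in $[q,1-q]$, it makes $\Omega(\Gamma)$ queries in expectation. The implied constant depends only on $\delta$ and $q$.*

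## 4 Conclusion

The gap-dependent bound for quantum BAI follows from one threshold test and a halving rule, for the weak, constrained and strong oracles alike. An arm below the threshold contributes a convergent series of size at most its inverse squared distance from the threshold. An arm at or above it contributes at most a harmonic sum. These two sums replace the variable-time machinery. We have not determined the optimal logarithmic factor.

## Appendix

Appendix A proves Lemmas 1 and 2 and Theorem 1. Appendix B proves Theorem 2 and is independent of Appendix A.

## A Upper Bound Proofs (Theorem 1)

### A.1 Proof of Key Lemmas

*Proof of Lemma 1.* Put

$$
\rho_k=\sqrt{\frac{\mu_k(1-\tau)}{\tau(1-\mu_k)}},\qquad\text{so that}\qquad 1-\rho_k^2=\frac{\tau-\mu_k}{\tau(1-\mu_k)} .
$$

**(a)** Take $k\in A$ with $\mu_k\ge\tau$, so that $\rho_k\ge1$. Let

$$
|f\rangle=|\star\rangle-\sqrt{\frac{\tau}{h\mu_k}}\,\sum_{j=1}^{T}\frac{\rho_k^{1-j}}{\sqrt j}\Big(\sqrt{\mu_k}\,|k,j,0\rangle-\sqrt{1-\mu_k}\,|k,j,1\rangle\Big).
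$$

Then $\|f\|^2\le1+h^{-1}\sum_{j\le T}1/j\le2$.

By inspection, $f$ is orthogonal to every $x$-vector and to $y_0$. For $j<T$, the product $\langle f|y_{k,j}\rangle$ is a multiple of $\rho_k\sqrt{\tau(1-\mu_k)}-\sqrt{\mu_k(1-\tau)}=0$. The only other $y$-vector that meets the support of $f$ is $y_{k,T}$. Hence $U^\dagger|f\rangle=R_Y|f\rangle$ differs from $|f\rangle$ by a multiple of $|y_{k,T}\rangle$.

By (4), $|y_{k,T}\rangle$ is orthogonal to $U^t|\star\rangle$ for $t<T$. So $\langle f|U^{t+1}|\star\rangle=\langle f|U^t|\star\rangle$ for these $t$, and therefore $\langle f|M|\star\rangle=\langle f|\star\rangle=1$. Cauchy–Schwarz gives $p\ge1/\|f\|^2\ge1/2$.

**(b)** Now $\rho_k<1$ for all $k\in A$. Let

$$
|v\rangle=\sum_{k\in A}\sqrt{\frac{h}{\tau(1-\mu_k)}}\,\sum_{j\ge1}\sqrt j\,\rho_k^{\,j-1}|x_{k,j}\rangle,\qquad |w\rangle=|\star\rangle+|v\rangle .
$$

From $\sum_{j\ge1}jz^{j-1}=(1-z)^{-2}$ and $hH(A,\tau)\ge1$, we get

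$$
\|w\|^2=1+\sum_{k\in A}\frac{h}{\tau(1-\mu_k)(1-\rho_k^2)^2}
=1+h\sum_{k\in A}\frac{\tau(1-\mu_k)}{(\tau-\mu_k)^2}\le2hH(A,\tau).
$$

The vector $w$ agrees with $y_0$ on the support of $y_0$. Its coefficients at $|k,j+1,0\rangle$ and $|k,j,1\rangle$ have ratio

$$
\rho_k\sqrt{\frac{(j+1)(1-\mu_k)}{j\mu_k}}=\sqrt{\frac{(j+1)(1-\tau)}{j\tau}},
$$

which is their ratio in $y_{k,j}$. Thus $w\in Y$.

Since $v\in X$ and $|\star\rangle\perp X$, it follows that $U|w\rangle=-R_X|w\rangle=|v\rangle-|\star\rangle$. That is, $2|\star\rangle=(I-U)|w\rangle$. The sum defining $M$ now telescopes:

$$
M|\star\rangle=\frac{|w\rangle-U^T|w\rangle}{2T}.
$$

Hence $p\le\|w\|^2/T^2\le2hH(A,\tau)/T^2$. □

*Proof of Lemma 2.* The trial lengths sum to at most $2^n$. This gives the query bound and shows that there are at most $2^n$ trials.

Call a trial *faulty* if it passes although $p\ge1/2$, or fails although $p\le1/4$. By Hoeffding's inequality with $\epsilon=1/8$, each trial is faulty with probability at most $e^{-N_n/32}\le\delta16^{-n}$, conditionally on the past. So with probability at least $1-\delta8^{-n}$, no trial is faulty. Assume this event.

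**(a)** By Lemma 1(a), a subset $S$ passes only if $A\cap S$ lies below $\tau$.

**(b)** For $S$ meeting $A$, let $t_S=\sqrt{8(n+1)H(A\cap S,\tau)}\ge1$. Every trial performed has $h\le n+1$. By Lemma 1(b), a trial on $S$ of length at least $t_S$ therefore passes. So the lengths requested on $S$ are distinct powers of two below $2t_S$, and they sum to less than $4t_S$. Since $4\sqrt8<12$, the hypothesis gives $\sum_S4t_S\le2^n$. The budget is never exceeded, and the call returns true. □

### A.2 Proof of Theorem 1

Call a round *bad* if one of its calls violates (a) or (b) of Lemma 2. Round $n$ makes at most $6n$ calls, so it is bad with probability at most $6n\delta8^{-n}$. These bounds sum to $48\delta/49<\delta$.

**Correctness.** Suppose a round that is not bad outputs $c$. By Lemma 2(a), $\mu_k<\tau<\mu_c$ for all $k\ne c$. Hence $c=1$.

**Termination.** We show that round $n$ produces an output if it is not bad and

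$$
2^n\ge36\,\Gamma\sqrt{n+1}. \tag{5}
$$

Put $\alpha=\mu_1-2\Delta/3$ and $\beta=\mu_1-\Delta/3$. Lemma 2(b) gives two facts.

1. If $\tau\ge\alpha$ and $1\notin A$, then `Below`$_n(A,\tau)$ is true. Indeed, $\tau-\mu_k\ge\Delta_k/3$ for $k\ne1$, so $\sum_S\sqrt{H(A\cap S,\tau)}\le3\Gamma$.
2. If $\tau\le\beta$, then `Above`$_n(1,\tau)$ is true. Indeed, $0<1/(\mu_1-\tau)\le3/\Delta\le3\Gamma$.

We claim that $1\in C$ and $[\alpha,\beta]\subseteq[a,b]$ throughout the round. Both hold at the start, and each update preserves them.

- *Line 8.* The half containing arm 1 returned true, so $\tau>\mu_1>\beta$.
- *Lines 9 and 12.* A set without arm 1 returned false, so $\tau<\alpha$ by Fact 1.
- *Line 10.* If the half that returned true contained arm 1, then $\tau>\mu_1$, and the other half would also have returned true by Fact 1. So arm 1 is kept.
- *Line 13.* Here $c=1$, so $\tau>\beta$ by Fact 2.

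The set $C$ can be halved at most $\lceil\log_2K\rceil$ times. By the claim, $[a,b]$ can be halved at most $\log_2(3/\Delta)$ times. By (3) and (5), the number of steps without an output is thus at most

$$
\log_2(6K/\Delta)\le\log_2(6\Gamma^3)<3n .
$$

So the round reaches Line 14.

**Query Complexity.** Let $n_*$ be the least $n$ satisfying (5); every larger $n$ satisfies it too. Put $L=\log(K/\Delta)$. Minimality gives $2^{n_*}<72\,\Gamma\sqrt{n_*}$, so $n_*=O(L)$ by (3), and $2^{n_*}=O(\Gamma\sqrt L)$.

Round $n$ costs at most $6n\cdot2^{n+1}N_n=O\big(n2^n(n+\log(1/\delta))\big)$ queries. The first $n_*$ rounds therefore cost

$$
O\big(\Gamma L^{3/2}(L+\log(1/\delta))\big).
$$

With probability at least $1-\delta$ no round is bad, and then the algorithm outputs arm 1 within these rounds.

Finally, for $n\ge n_*$, round $n+1$ is reached only if round $n$ is bad, which has probability at most $6n8^{-n}$. The later rounds thus add only $O(1+\log(1/\delta))$ to the expected cost. □

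## B Lower Bound Proof (Theorem 2)

We use the hybrid argument of Bennett et al. (1997). Let $\mathcal I$ be the given instance. For $k\ne1$, obtain $\mathcal I_k$ by raising $\mu_k$ to $\mu_1+q\Delta/2$, which makes $k$ the best arm. The function $\arcsin\sqrt{\mu}$ is Lipschitz on $[q,1-q/2]$. So the rotation of arm $k$ changes by at most $c\Delta_k$ in operator norm, where $c$ depends only on $q$.

Fix $S\in\mathfrak B$, and let $Q_S$ be the expected number of queries to $S$ on $\mathcal I$. Put $\eta=1/2-\delta$ and $T=\lfloor Q_S/\eta\rfloor$. Abort the algorithm just before its $(T+1)$-th query to $S$. By Markov's inequality, it still outputs arm 1 with probability at least $1-\delta-\eta=1/2$ on $\mathcal I$. On $\mathcal I_k$ it does so with probability at most $\delta$. With measurements deferred, the two final states are therefore at distance at least $\eta/2$.

Let $\psi_t$ be the state on $\mathcal I$ before the $t$-th query to $S$, and let $P_k$ project onto index $k$. For $k\in S\setminus\{1\}$, all operations between these queries are the same on $\mathcal I$ and $\mathcal I_k$. Replacing the queries one at a time gives

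$$
\eta/2\le c\Delta_k\sum_{t=1}^T\|P_k\psi_t\| .
$$

Divide by $c\Delta_k$, square, apply Cauchy–Schwarz, and sum over $k$:

$$
\frac{\eta^2}{4c^2}\sum_{k\in S\setminus\{1\}}\frac1{\Delta_k^2}\le T\sum_{t=1}^T\sum_{k\in S}\|P_k\psi_t\|^2\le T^2\le\frac{Q_S^2}{\eta^2}.
$$

Take square roots and sum over $S$. Since $\Delta_1=\Delta_2$, omitting arm 1 reduces $\Gamma$ by a factor of at most two. Hence $\sum_SQ_S\ge\eta^2\Gamma/(4c)$. □
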